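# Empirical Coordination over Markov Channels without Typicality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhao, Le Treust and Oechtering gave single-letter inner and outer bounds on the empirical distributions that a strictly causal encoder without feedback and a noncausal decoder can induce from an i.i.d. source over a Markov channel. Alphabets are finite, and i.i.d. inputs are assumed to give the channel a single, aperiodic recurrent class. We give a short proof of both bounds. For the inner bound, both agents select sequences using shared exponential clocks, following the Poisson matching method of Li and Anantharam. Averaged over the code, the system with an ideal decoder is a single Markov chain whose equilibrium is the target. One likelihood ratio per block bounds the probability that the real decoder deviates from the ideal one. No typical sets, covering lemma or packing lemma are needed, and equality in the information constraint is covered. For the outer bound, the decoder's output itself serves as the auxiliary variable.

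**Index Terms**—empirical coordination, joint source–channel coding, Markov channel, Poisson matching lemma.

## I. Introduction

In a Markov channel, the law of each output depends on the current input and on the previous output. Coding theorems for finite-state channels go back to [2], and the feedback capacity of Markov channels was studied in [3].

Empirical coordination [4] asks which joint frequencies of symbols a code can produce. For a memoryless channel with a strictly causal encoder, this question was treated by Cuff and Schieler [5], using block-Markov coding of the kind found in [6]. Le Treust [7] treated the case with channel feedback.

Zhao, Le Treust and Oechtering [1] extended the problem to Markov channels, and theirs is the only proof of the resulting bounds that we know. It develops a notion of Markov typicality with an equipartition property and a cardinality bound. These yield a joint packing lemma for dependent blocks, which is combined with the covering lemma. The construction uses a rate strictly between two mutual informations, so equality in the constraint needs a further argument. The converse uses an auxiliary variable whose alphabet grows with the code length, so passing to the limit also needs a further argument.

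In this work, we prove the theorem of [1] in full by a shorter route. The encoder samples its description of the source with exactly the desired conditional law, and each block has a fresh table of channel words. The block boundaries then disappear from the law of the transmitted symbols. One use of the ergodic theorem gives both the coordination and the reliability of decoding. In the converse we take the auxiliary variable to be the decoder's output, so all alphabets stay fixed.

The ingredients have earlier sources. The block structure is that of [1], [5], [6], and the Markov chain we use enlarges the one in [1, App. B]. The sampling rule is the finite-alphabet form of the Poisson functional representation [8]. Our Lemma 1 is a finite-alphabet version of the Poisson matching lemma of Li and Anantharam [9]; see also [10], [11]. Pairing descriptions with random channel words follows [9, Sec. VI], and comparing a code with an ideal process is familiar from the likelihood encoder [12]. The converse adapts the calculation for [7, Theorem III.1]. Our contribution is to combine these ideas so that the channel memory needs no coding lemmas of its own.

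Section II fixes the model and Section III states the theorem. Section IV presents the two tools we use. Sections V and VI prove the inner and outer bounds.

## II. System Model

The alphabets $\mathcal U,\mathcal X,\mathcal Y,\mathcal V$ are finite. The source $(U_t)$ is i.i.d. with law $\mathcal P_U$. The initial state $Y_0$ has an arbitrary law, is independent of the source, and is seen by neither agent. Given the source sequence and $Y_0,\dots,Y_{t-1}$, the output $Y_t$ has law $\mathcal W(\cdot|X_t,Y_{t-1})$.

**Definition 1.** A code of length $N$ consists of deterministic maps $X_t=f_t(U^{t-1})$, $1\le t\le N$, and $V^N=g(Y^N)$.

Let $Q^N$ be the empirical distribution of the tuples $(U_t,X_t,Y_{t-1},Y_t,V_t)$, $1\le t\le N$.

**Definition 2.** A distribution $\mathcal P_{U,X,Y',Y,V}$ is *achievable* if, for every $\varepsilon>0$ and all sufficiently large $N$, some code of length $N$ satisfies
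$$\mathbb P\big(\|Q^N-\mathcal P_{U,X,Y',Y,V}\|_1\ge\varepsilon\big)\le\varepsilon .$$

By the triangle inequality, a limit of achievable distributions is achievable. We work under the hypothesis of [1].

**Assumption A.** For every input law $\mathcal P_X$, the transition matrix
$$T(y|y')=\sum_x\mathcal P_X(x)\,\mathcal W(y|x,y') \tag{1}$$
has exactly one recurrent class, and this class is aperiodic.

In particular, $T$ has a unique stationary distribution, denoted by $\pi$.

## III. Main Results

**Theorem 1** (Zhao, Le Treust and Oechtering [1, Theorem 1]). *Suppose that Assumption A holds.*

*1) Inner bound. A distribution $\mathcal P_{U,X,Y',Y,V}$ is achievable if it is the marginal of a law*
$$\mathcal P_U\,\mathcal P_X\,\mathcal P_{W|U,X}\,\pi_{Y'}\,\mathcal W_{Y|X,Y'}\,\mathcal P_{V|Y,X,W} \tag{2}$$
*under which*
$$I(U;W|X)\le I(X;Y|Y'). \tag{3}$$

*2) Outer bound. Every achievable distribution is the marginal of a law*
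$$\mathcal P_U\,\mathcal P_X\,\mathcal P_{Y'|X}\,\mathcal W_{Y|X,Y'}\,\mathcal P_{W|U,X,Y,Y'}\,\mathcal P_{V|Y,X,W} \tag{4}$$
*under which (3) holds.*

As in [1], the auxiliary variable $W$ takes values in a finite set, which we call $\mathcal A$. This loses nothing in part 1. For each $x$, Carathéodory's theorem replaces the law of $W$ given $X=x$ by a finitely supported one that preserves $H(U|W,X=x)$ and the means of all products $\mathcal P_{U|X,W}(u|x,W)\,\mathcal P_{V|Y,X,W}(v|y,x,W)$.

The codes we construct work for all initial states simultaneously.

**Remark 1** (A sharper outer bound). Section VI shows that every achievable distribution satisfies
$$I(U;X,Y',Y,V)\le I(X;Y|Y'). \tag{5}$$
This is the Markov counterpart of the constraint in [7, Theorem III.1], and it can exclude distributions that part 2 allows. For example, let $X$ be constant, let the source and the channel outputs be independent fair bits, and take the target with $V=U$. Then $W=U\oplus Y$ satisfies (3) and (4), but (5) fails.

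## IV. Exponential Races and Ergodicity

**Definition 3** (Race). Let $E=(E(a))_a$ be independent exponential variables of mean one, called *clocks*, indexed by a finite set. For nonnegative weights $r=(r(a))_a$, put
$$\operatorname{win}_E(r)=\arg\min_a\frac{E(a)}{r(a)} .$$
Division by zero gives $+\infty$, and ties are broken in a fixed order.

**Lemma 1** (Matching; cf. [9, Lemma 1]). *If $p$ is a probability vector, then $\operatorname{win}_E(p)$ has law $p$. Moreover, for any fixed weights $r$ and any $a$ with $p(a),r(a)>0$,*
$$\mathbb P\big(\operatorname{win}_E(r)\ne a\;\big|\;\operatorname{win}_E(p)=a\big)\le\frac{p(a)}{r(a)}\sum_{a'\ne a}r(a'). \tag{6}$$

The proof is a single integral, given in the Appendix. Our second tool is a textbook result.

**Theorem 2** (Ergodic theorem). *If a finite Markov chain has a unique stationary distribution, then, from any initial law, the empirical distribution of its first $k$ states converges almost surely to that distribution as $k\to\infty$.*

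This is [13, Theorem 1.10.2], applied from the almost surely finite time at which the chain enters its only recurrent class.

## V. Achievability Proof

Let $\mathcal P$ be the law (2), and suppose that (3) holds. We may assume that
$$W\text{ is constant}\qquad\text{or}\qquad I(U;W|X)<I(X;Y|Y'). \tag{7}$$
Indeed, if $I(U;W|X)=0$, the same target is obtained with a constant $W$ and the output kernel $\sum_w\mathcal P_{W|X}\mathcal P_{V|Y,X,W}$. Otherwise, replace $W$ by an erasure symbol, independently with probability $\eta>0$, and let $V$ be a fixed letter upon erasure. This multiplies $I(U;W|X)$ by $1-\eta$, making (3) strict, and moves the target by at most $2\eta$ in $\ell_1$. Since limits of achievable distributions are achievable, it suffices to treat (7).

Fix $B\ge2$. For a length $N\ge B$, put $n=\lfloor N/B\rfloor$. Block $b\ge1$ is the time interval $I_b=\{(b-1)n+1,\dots,bn\}$. Bold letters denote blocks, as in $\mathbf U_b=(U_t)_{t\in I_b}$.

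*Random codebook:* Draw the following, independently of each other, of the source and of the channel noise:

- a first input block $\mathbf X_1\sim\mathcal P_X^{\otimes n}$;
- for each $b\ge1$ and $\mathbf w\in\mathcal A^n$, a clock $E_b(\mathbf w)$ and a channel word $C_b(\mathbf w)\sim\mathcal P_X^{\otimes n}$;
- for each $t\ge1$ and $(y,x,w)$, a letter $G_t(y,x,w)\sim\mathcal P_{V|Y,X,W}(\cdot|y,x,w)$.

*Encoding function:* The encoder sends $\mathbf X_b$ during block $b$. At the end of that block it computes
$$\mathbf W_b=\operatorname{win}_{E_b}\!\big(\mathcal P_{W|U,X}^{\otimes n}(\cdot|\mathbf U_b,\mathbf X_b)\big),\qquad \mathbf X_{b+1}=C_b(\mathbf W_b).$$
This rule is strictly causal. For the analysis, we let the encoder and the channel run forever.

*Decoding function:* For $1\le b<B$, the likelihood of a word $\mathbf x$ in block $b+1$ is
$$L_b(\mathbf x)=\prod_{i=1}^n\mathcal W(Y_{bn+i}|x_i,Y_{bn+i-1}),$$
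which the decoder can compute from $Y^N$. Using the encoder's clocks, define
$$d_b(\mathbf x)=\operatorname{win}_{E_b}\!\Big(\mathbf w\mapsto\mathcal P_{W|X}^{\otimes n}(\mathbf w|\mathbf x)\,L_b\big(C_b(\mathbf w)\big)\Big).$$
Starting from $\hat{\mathbf X}_1=\mathbf X_1$, the decoder sets $\hat{\mathbf W}_b=d_b(\hat{\mathbf X}_b)$ and $\hat{\mathbf X}_{b+1}=C_b(\hat{\mathbf W}_b)$. It outputs $V_t=G_t(Y_t,\hat X_t,\hat W_t)$ for $t\le(B-1)n$, and a fixed letter afterwards.

*Law of the symbols:* Fix $Y_0=y_0$. All probabilities now include the random codebook. Define the ideal output $V_t^*=G_t(Y_t,X_t,W_t)$, and put
$$Z_t=(U_t,X_t,W_t,Y_{t-1},Y_t,V_t^*).$$

The table $C_b$ is independent of $(\mathbf U_j,\mathbf X_j,\mathbf W_j)_{j\le b}$. Given these variables, $\mathbf X_{b+1}$ therefore has law $\mathcal P_X^{\otimes n}$. The source block $\mathbf U_{b+1}$ and the clocks $E_{b+1}$ are fresh as well, so Lemma 1 gives $\mathbf W_{b+1}$ the conditional law $\mathcal P_{W|U,X}^{\otimes n}$. The same holds in the first block. Hence the entire sequence $(U_t,X_t,W_t)_{t\ge1}$ is i.i.d. with law $\mathcal P_U\mathcal P_X\mathcal P_{W|U,X}$.

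Since there is no feedback, $(Z_t)$ is a Markov chain whose law does not depend on $n$. Given the past, $Z_t$ has law (2) with $\pi$ replaced by the point mass at $Y_{t-1}$. The $Y$-marginal of any stationary law of this chain is stationary for $T$, and so equals $\pi$. Thus $\mathcal P$ is the only stationary law.

Let $Q_*^k$ be the empirical distribution of $Z_1,\dots,Z_k$. Theorem 2 gives, in probability as $N\to\infty$ and for each fixed $b$,
$$Q_*^N\to\mathcal P,\qquad bQ_*^{bn}-(b-1)Q_*^{(b-1)n}\to\mathcal P. \tag{8}$$
The second expression is the empirical distribution of block $b$ (for $b=1$ the subtracted term is zero).

*Error analysis:* Let $\mathcal E_b=\{d_b(\mathbf X_b)\ne\mathbf W_b\}$. If $W$ is constant, this event is empty. Otherwise we use Lemma 2 below, which gives $\mathbb P(\mathcal E_b)\le\mathbb E[\min\{1,\Lambda_b\}]$ for
$$\Lambda_b=\prod_{t\in I_b}\frac{\mathcal P_{W|U,X}(W_t|U_t,X_t)}{\mathcal P_{W|X}(W_t|X_t)}\;\prod_{t\in I_{b+1}}\frac{T(Y_t|Y_{t-1})}{\mathcal W(Y_t|X_t,Y_{t-1})}. \tag{9}$$
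Each factor is a fixed function of $Z_t$, positive and finite on every state the chain can visit. Under $\mathcal P$ we have $\mathcal P_{Y|Y'}=T$. Hence (7) and (8) give
$$\tfrac1n\log\Lambda_b\to I(U;W|X)-I(X;Y|Y')<0$$
in probability. In both cases, $\mathbb P(\mathcal E_b)\to0$.

Suppose that none of $\mathcal E_1,\dots,\mathcal E_{B-1}$ occurs. By induction, $(\hat{\mathbf X}_b,\hat{\mathbf W}_b)=(\mathbf X_b,\mathbf W_b)$ for all $b<B$. Then $V_t=V_t^*$ for all but at most $n+B$ indices $t\le N$. So $Q^N$ is within $2/B+2B/N$ of the corresponding marginal of $Q_*^N$. By (8), for every $y_0$,
$$\limsup_{N\to\infty}\mathbb E_{y_0}\|Q^N-\mathcal P_{U,X,Y',Y,V}\|_1\le 2/B .$$

Sum this bound over $y_0\in\mathcal Y$. For every large $N$, some realization of the codebook makes the sum of the expectations at most $3|\mathcal Y|/B$. This realization is a deterministic code. For $B\ge3|\mathcal Y|/\varepsilon^2$, Markov's inequality gives the condition of Definition 2 for every initial state. ∎

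### A. Decoding Lemma

**Lemma 2.** *For $1\le b<B$, we have $\mathbb P(\mathcal E_b)\le\mathbb E[\min\{1,\Lambda_b\}]$.*

*Proof.* Condition throughout on $(\mathbf U_b,\mathbf X_b,Y_{bn})$, which is independent of $(E_b,C_b)$, and on $\mathbf W_b=\mathbf w$. Write
$$p=\mathcal P_{W|U,X}^{\otimes n}(\cdot|\mathbf U_b,\mathbf X_b),\qquad q=\mathcal P_{W|X}^{\otimes n}(\cdot|\mathbf X_b).$$
The encoder's race does not involve $C_b$, and the channel sees only the word $C_b(\mathbf w)$. Under our conditioning, therefore:

(i) the clocks $E_b$ are independent of $(C_b,\mathbf Y_{b+1})$, and their law is the original one conditioned on $\operatorname{win}_{E_b}(p)=\mathbf w$;

(ii) the words $C_b(\mathbf w')$, $\mathbf w'\ne\mathbf w$, have law $\mathcal P_X^{\otimes n}$ and are independent of $(\mathbf X_{b+1},\mathbf Y_{b+1})$.

Given $(C_b,\mathbf Y_{b+1})$, the decoder's weights are fixed, and the weight $q(\mathbf w)L_b(\mathbf X_{b+1})$ of $\mathbf w$ is almost surely positive. By (i) and Lemma 1,
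$$\mathbb P(\mathcal E_b\mid C_b,\mathbf Y_{b+1})\le\frac{p(\mathbf w)}{q(\mathbf w)L_b(\mathbf X_{b+1})}\sum_{\mathbf w'\ne\mathbf w}q(\mathbf w')\,L_b\big(C_b(\mathbf w')\big).$$
Now average over the unsent words. By (ii) and (1), each $L_b(C_b(\mathbf w'))$ averages to $\prod_{t\in I_{b+1}}T(Y_t|Y_{t-1})$. Since $q$ sums to one, we obtain
$$\mathbb P(\mathcal E_b\mid\mathbf X_{b+1},\mathbf Y_{b+1})\le\Lambda_b .$$
The left side is also at most one. Taking expectations proves the lemma. ∎

## VI. Converse Proof

Consider any code of length $N$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else, and set
$$(U,X,Y',Y,V)=(U_J,X_J,Y_{J-1},Y_J,V_J).$$
This tuple has law $\mathbb E[Q^N]$. By strict causality, $U_t$ is independent of $(X_t,Y_{t-1},Y_t)$. Averaging over $t$ shows that
$$(U,X,Y',Y)\text{ has a law of the form }\mathcal P_U\,\mathcal P_{X,Y'}\,\mathcal W_{Y|X,Y'}. \tag{10}$$
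Moreover,
$$\begin{aligned}
N\,I(U;X,Y',Y,V)
&\overset{(a)}{\le}\sum_t\big[H(U_t)-H(U_t|X_t,Y_{t-1},Y_t,V_t)\big]\\
&\overset{(b)}{\le}\sum_t\big[H(U_t)-H(U_t|U^{t-1},Y_0,Y^N)\big]\\
&\overset{(c)}{=}I(U^N;Y^N|Y_0)\\
&\overset{(d)}{\le}\sum_t\big[H(Y_t|Y_{t-1})-H(Y_t|X_t,Y_{t-1})\big]\\
&\overset{(e)}{\le}N\,I(X;Y|Y'),
\end{aligned}$$
where

(a) uses $H(U)=H(U_t)$ and the fact that conditioning on $J$ reduces entropy;

(b) holds because $(X_t,Y_{t-1},Y_t,V_t)$ is a function of $(U^{t-1},Y_0,Y^N)$;

(c) is the chain rule for an i.i.d. source independent of $Y_0$;

(d) is the chain rule in $Y^N$, with $H(Y_t|Y_0,Y^{t-1})\le H(Y_t|Y_{t-1})$ and $H(Y_t|U^N,Y_0,Y^{t-1})=H(Y_t|X_t,Y_{t-1})$;

(e) uses $H(Y|Y',J)\le H(Y|Y')$ and $H(Y|X,Y',J)=H(Y|X,Y')$, the latter because the channel kernel does not depend on time.

Thus $\mathbb E[Q^N]$ satisfies (5) and (10). Both are closed conditions on a fixed finite simplex. An achievable distribution is a limit of such laws, because Definition 2 gives $\|\mathbb E[Q^N]-\mathcal P_{U,X,Y',Y,V}\|_1\le3\varepsilon$. It therefore satisfies (5) and (10) too.

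Finally, take $W=V$. Then (10) gives the factorization (4), with last factor $\mathbf 1\{v=w\}$. Since $I(U;V|X)\le I(U;X,Y',Y,V)$, inequality (5) gives (3). ∎

## References

[1] M. Zhao, M. Le Treust, and T. J. Oechtering, "Empirical coordination over Markov channel with independent source," arXiv:2601.11520, 2026.

[2] D. Blackwell, L. Breiman, and A. J. Thomasian, "Proof of Shannon's transmission theorem for finite-state indecomposable channels," *Ann. Math. Statist.*, vol. 29, pp. 1209–1220, 1958.

[3] J. Chen and T. Berger, "The capacity of finite-state Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, pp. 780–798, 2005.

[4] P. W. Cuff, H. H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4181–4206, 2010.

[5] P. Cuff and C. Schieler, "Hybrid codes needed for coordination over the point-to-point channel," in *Proc. Allerton Conf.*, pp. 235–239, 2011.

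[6] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, pp. 3709–3719, 2013.

[7] M. Le Treust, "Empirical coordination with channel feedback and strictly causal or causal encoding," in *Proc. IEEE ISIT*, 2015; arXiv:1506.04814.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1812.03616.

[10] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," arXiv:1809.04052, 2018.

[11] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[12] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

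[13] J. R. Norris, *Markov Chains*. Cambridge University Press, 1998.

## Appendix: Proof of Lemma 1

The following is the collision calculation of [10]. Let $p(a),r(a)>0$, and put
$$m(a')=\max\Big\{\frac{p(a')}{p(a)},\frac{r(a')}{r(a)}\Big\}.$$
Up to a null event, $a$ wins both races exactly when $E(a')>m(a')E(a)$ for all $a'\ne a$. This has probability
$$\int_0^\infty e^{-s}\prod_{a'\ne a}e^{-m(a')s}\,ds=\frac1{1+\sum_{a'\ne a}m(a')}.$$
For $r=p$ the value is $p(a)$, which proves the first claim.

For general $r$, let $\lambda$ be the right side of (6). Bounding each maximum by the sum of its two terms shows that the denominator is at most $(1+\lambda)/p(a)$. Given $\operatorname{win}_E(p)=a$, the two winners therefore agree with probability at least $1/(1+\lambda)\ge1-\lambda$. ∎
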